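# Tight Approximations for Hidden Cluster Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *hidden cluster* problems of Charikar, Guruswami, Kumar, Rajagopalan and Sahai, one is given $m$ points in $n$ dimensions and must keep as many dimensions as possible while the points still form $\ell$ clusters of radius $r$. For constant $\ell$, we determine how far the radius must be relaxed if a polynomial time algorithm is to keep the optimal number of dimensions.

For the $L_\infty$ norm, the factor was known to lie between 2 and 3. We show that it is 2 for two or three clusters, by a randomized algorithm, and 3 for four or more. For the $L_1$ norm, the known algorithm takes quasi-polynomial time, relaxes the radius by $O(\lg m)$, and loses some dimensions. We give a deterministic polynomial time algorithm that relaxes the radius by $O(\lg m/\lg\lg m)$ and loses none, together with a matching conditional lower bound.

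## 1 Introduction

Data that clusters well on its relevant features may show no structure once irrelevant features are mixed in. Recovering the structure is a circular task: the clusters reveal which features matter, but they become visible only after those features are selected. Charikar et al. [4] formalized this as the *hidden cluster* problem, a version of $p$-center in which the algorithm also chooses the dimensions.

They break the circle by enumerating small sets of dimensions, one of which suffices to assign the points to centers. For a constant number of clusters, this gives a factor 3 on the radius in the $L_\infty$ norm, against a hardness factor of 2. In the $L_1$ norm the enumerated sets have logarithmic size, so the running time is $n^{O(\lg m)}$.

**Our contributions.** We close the gap for $L_\infty$ and bring the $L_1$ problem into polynomial time.

For $L_\infty$, the answer is governed by the size
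$$W(\ell)=\binom{\ell}{\lfloor \ell/2\rfloor}$$
of the largest antichain of subsets of an $\ell$-set. We achieve factor 2 using $W(\ell)$ centers, and $W(\ell)=\ell$ for $\ell\le3$. For $\ell\ge4$, we show that any factor below 3 is NP-hard with fewer than $W(\ell)$ centers.

For $L_1$, we replace enumeration by a search over weightings of the dimensions. The search tree can be deep, but a potential function confines the useful part of it to polynomially many nodes. Section 2 states the results precisely.

**Related work.** We know of no improvement on the algorithms of [4] for $\ell\ge2$. With one center, the $L_1$ problem is essentially min-max item selection, for which Doerr [7] gave a deterministic $O(\lg m/\lg\lg m)$-approximation. Our task is to match this ratio when the assignment of points to centers is unknown. Bandyapadhyay et al. [2] study exact parameterized algorithms for feature selection under a sum-of-distances objective.

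Kasperski, Kurpisz and Zieliński [8] proved a $\lg^{1-\epsilon}m$ hardness result for the related representatives selection problem, and our $L_1$ lower bound adapts their construction. A lower bound of the same order as ours is known for directed congestion minimization [6].

We use two ideas from the algorithms of [4]: guessing a separating dimension for each pair of centers, and measuring a dimension by its share of the distance between two centers. Our multiplicative updates and entropy potential are in the style of Littlestone's Winnow [9]. Enumerating the possible histories of an online learner appears in [3]. Our sampling lemma rests on Lubell's chain argument [10].

## 2 The hidden cluster framework

The input is a set $S$ of $m$ points in a product of $n\ge2$ metric spaces, a number of clusters $\ell$, and a radius $r$. The distance in dimension $j$ is a rational number $d_j(x,y)$. For $K\subseteq[n]$, put
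$$d^{(\infty)}_K(x,y)=\max_{j\in K}d_j(x,y),\qquad d^{(1)}_K(x,y)=\sum_{j\in K}d_j(x,y).$$

**Hidden cluster problems.** A solution consists of a set $K$ of dimensions, at most $\ell$ centers, and an assignment of points to centers. As in the algorithms and reductions of [4], the centers are points of $S$. The radius of a solution is the largest distance from a point to its center, measured by $d_K^{(\infty)}$ in the $L_\infty$ problem and by $d_K^{(1)}$ in the $L_1$ problem.

Let $k$ be the largest number of dimensions in a solution of radius at most $r$. An *$(\alpha,\beta)$-approximation* returns a solution of radius at most $\alpha r$ with at least $k/\beta$ dimensions. Throughout, $\ell$ is a constant.

**Our results.** The table compares our bounds with those of [4]. Algorithms run in polynomial time unless stated otherwise, and $\epsilon>0$ is any constant.

| Problem | Charikar et al. [4] | This paper |
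|---|---|---|
| $L_\infty$, $\ell=2,3$ | $(3,1)$ | $(2,1)$, randomized (Theorem 4) |
| $L_\infty$, real features | $(3,1)$ | $(2,\ell!)$, randomized (Theorem 5) |
| $L_\infty$, $\ell\ge4$ | $(2-\epsilon,n^{1-\epsilon})$ is hard | $(3-\epsilon,n^{1-\epsilon})$ is NP-hard (Theorem 12) |
| $L_1$ | $(O(\lg m),1+\epsilon)$, randomized, time $n^{O(\lg m)}$ | $(O(\lg m/\lg\lg m),1)$, deterministic (Theorem 11) |

Theorem 14 of [4] states that, for every $\ell\ge2$, a $(2-\epsilon,n^{1-\epsilon})$-approximation for $L_\infty$ is NP-hard under randomized reductions. Its instances have real features, meaning that every dimension is the real line. So the factor 2 in Theorems 4 and 5 is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem 13 shows that our $L_1$ ratio is optimal up to a constant factor unless NP has $s^{O(\lg\lg s)}$-time algorithms on inputs of size $s$.

## 3 Algorithms for hidden cluster problems

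Fix an optimal solution with dimensions $K^*$, centers $c_1,\dots,c_\ell$ (repetitions allowed), and assignment $\sigma^*:S\to[\ell]$. We assume that $k=|K^*|\ge1$ is known. This is harmless: every output of our algorithms meets the stated radius bound, so we may try all values of $k$ and keep the largest output.

Given a tuple of centers and a set $J$ of dimensions, the *list* of a point $x$ is
$$L_J(x)=\{a\in[\ell]: d_j(x,c_a)\le r\text{ for all }j\in J\}.$$
We write $L_j(x)$ for $L_{\{j\}}(x)$. For the optimal centers and any $J\subseteq K^*$, we have $\sigma^*(x)\in L_J(x)$ in either norm.

### 3.1 $L_\infty$ hidden cluster

**Intuition.** Suppose we know only that the center of $x$ has its index in a set $A$. Assigning $x$ to an arbitrary center in $A$ may cost $3r$. But a point $z$ that is within $r$ of *all* centers in $A$ serves $x$ at cost $2r$. We therefore look for one such point for each maximal list.

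If some choice of these points works in $k$ dimensions, we are done. Otherwise every choice works in fewer than $k$ dimensions. The next lemma uses this fact to sample a subset of $K^*$ that rules out all the choices at once. That subset may be large, yet we find one with inverse polynomial probability.

Let $\mathcal F$ be a nonempty family of subsets of $[n]$. The procedure $\mathrm{Escape}(\mathcal F)$ makes four uniform choices: a member $F\in\mathcal F$, a size $s\in\{0,\dots,|F|\}$, an $s$-subset $I\subseteq F$, and a dimension $j\in[n]$. It returns $I\cup\{j\}$.

**Lemma 1** *Suppose every member of $\mathcal F$ has fewer than $k$ elements, and let $K\subseteq[n]$ have $k$ elements. With probability at least $1/(|\mathcal F|n^2)$, the set $\mathrm{Escape}(\mathcal F)$ is contained in $K$ and in no member of $\mathcal F$.*

**Proof.** Call a set *covered* if some member of $\mathcal F$ contains it. Call $I\subseteq K$ *critical* if $I$ is covered but $I\cup\{j\}$ is not, for some $j\in K$.

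The empty set is covered and $K$ is not, so every ordering of $K$ has a critical prefix. A given $I\subseteq K$ is a prefix of a random ordering with probability $\binom{k}{|I|}^{-1}$. Hence
$$\sum_{I\text{ critical}}\binom{k}{|I|}^{-1}\ge1.$$
A critical set $I$ lies in some $F\in\mathcal F$. Since $|F|<k$, the procedure chooses $I$ with probability at least
$$\frac1{|\mathcal F|\,(|F|+1)}\binom{|F|}{|I|}^{-1}\ \ge\ \frac1{|\mathcal F|\,k}\binom{k}{|I|}^{-1}.$$
It therefore chooses some critical set with probability at least $1/(|\mathcal F|k)$. It then chooses a suitable $j$ with probability at least $1/n$. ■

**The algorithm.** Figure 1 describes one run. We repeat it for every tuple of centers.

> Start with $J=\emptyset$ and perform at most $2^\ell$ rounds of the following.
>
> 1. If some $L_J(x)$ is empty, stop. Otherwise let $A_1,\dots,A_q$ be the distinct inclusion-maximal sets among the lists $L_J(x)$.
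> 2. Let $N=\{j: L_j(x)\cap L_J(x)\ne\emptyset\text{ for all }x\in S\}$.
> 3. For each tuple of points $z=(z_1,\dots,z_q)$ with $L_J(z_i)=A_i$ for all $i$, let
> $$F_z=\{j\in N: A_i\subseteq L_j(z_i)\text{ for all }i\}.$$
> 4. If $|F_z|\ge k$ for some $z$, output the dimensions $F_z$ and the centers $z_1,\dots,z_q$. Assign each $x$ to a $z_i$ with $L_J(x)\subseteq A_i$, and stop.
> 5. Otherwise replace $J$ by $J\cup\mathrm{Escape}(\{F_z\}_z)$.
>
> Figure 1: One run of the $L_\infty$ algorithm

**Lemma 2** *Every output has at least $k$ dimensions, at most $W(\ell)$ centers, and radius at most $2r$.*

**Proof.** Step 4 checks the number of dimensions. The sets $A_i$ form an antichain, so $q\le W(\ell)$ by Sperner's theorem (see [10]).

Suppose $x$ is assigned to $z_i$, and let $j\in F_z$. As $j\in N$, there is an $a\in L_j(x)\cap L_J(x)$. Then $a\in A_i\subseteq L_j(z_i)$, so $d_j(x,z_i)\le d_j(x,c_a)+d_j(c_a,z_i)\le2r$. ■

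Borrowing a term from [4], we say that a run is *lucky* if it uses the optimal centers and every call to Escape returns a subset of $K^*$ contained in no $F_z$.

**Lemma 3** *A lucky run produces an output.*

**Proof.** We have $J\subseteq K^*$ throughout, so no list is empty. Let $\mathcal D(J)$ be the family of subsets of $[\ell]$ contained in some list $L_J(x)$. It starts with $2^\ell$ members, never gains a member, and is never empty. It thus suffices to show that it loses a member in every execution of Step 5.

Let $J'$ be the new value of $J$, and suppose that every $A_i$ is still in $\mathcal D(J')$. Choose $z_i$ with $A_i\subseteq L_{J'}(z_i)\subseteq L_J(z_i)$. By maximality $L_J(z_i)=A_i$, so Step 3 considered this tuple $z$. Also $K^*\subseteq N$, because $\sigma^*(x)\in L_j(x)\cap L_J(x)$ for $j\in K^*$. Hence $J'\subseteq F_z$, which is impossible in a lucky run. ■

There are at most $m^{W(\ell)}$ tuples in Step 3. By Lemma 1, a run with the optimal centers is lucky with probability at least $p=(m^{W(\ell)}n^2)^{-2^\ell}$. Making $m/p$ independent runs for each tuple of centers gives the following.

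**Theorem 4** *For constant $\ell$, a randomized polynomial time algorithm finds, with probability at least $1-e^{-m}$, an $L_\infty$ clustering with at least $k$ dimensions, radius at most $2r$, and at most $W(\ell)$ centers. For $\ell\le3$ it is a $(2,1)$-approximation algorithm.*

With real features, the extra centers can be traded for a constant factor in the number of dimensions.

**Theorem 5** *For every constant $\ell$, the $L_\infty$ problem with real features has a randomized polynomial time $(2,\ell!)$-approximation algorithm.*

**Proof.** For each ordered tuple of centers, keep only the dimensions in which their coordinates satisfy $c_1\le\dots\le c_\ell$. Apply the algorithm to these centers and dimensions, trying all values of $k$. Some ordering of the optimal centers retains at least $|K^*|/\ell!$ dimensions of $K^*$, and the analysis above applies to that subset.

Every $L_j(x)$ is now an interval of $[\ell]$, and hence so is every $L_J(x)$. The intervals in an antichain have distinct left endpoints. Thus $q\le\ell$. ■

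### 3.2 $L_1$ hidden cluster

**Intuition.** We maintain a weight on each dimension and try to move the weights toward the indicator vector of $K^*$. If some point is far from every center under the current weights, then knowing its true center would let us improve them. So we branch on that center.

The difficulty is that one branch may improve the weights by only a tiny amount $\delta$, which makes the tree deep. We group the centers so that, when this happens, every other branch would gain about $\ln(1/\delta)$. This is enough to bound the search.

**The algorithm.** We begin with three guesses, each made by enumeration.

1. Guess the centers.
2. Guess a set $J$ of at most $\binom\ell2$ dimensions, and write $L(x)=L_J(x)$. Reject the guess if a list is empty. Keep only the dimensions
$$N=\{j: d_j(x,c_a)\le3r\text{ for all }x\in S\text{ and }a\in L(x)\}.$$
If $r=0$, output $N$ with any assignment that respects the lists. Otherwise rescale so that $r=1$.
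3. Let $H$ be the graph on $[\ell]$ in which two indices are adjacent if they share a list. For each edge $ab$, guess an integer $D_{ab}\in[1,2n+1]$. Put $D_{aa}=0$.

Let $T$ be a minimum spanning forest of $H$ with edge lengths $D_{ab}$. For $j\in N$, define
$$\rho_j=\frac1n+\sum_{ab\in T}\frac{d_j(c_a,c_b)}{D_{ab}}.$$
For all $j\in N$, and all $a,b$ that share a list, we have
$$\frac1n\le\rho_j\le6\ell,\qquad d_j(c_a,c_b)\le D_{ab}\,\rho_j. \tag{1}$$
The upper bound on $\rho_j$ holds because centers that share a list are within distance 6 in each dimension of $N$. The last bound is the triangle inequality along the path in $T$ from $a$ to $b$, all of whose edges have length at most $D_{ab}$.

Vectors below are indexed by $N$. We write $g(K)=\sum_{j\in K}g_j$ and $d_w(x,y)=\sum_{j\in N}w_jd_j(x,y)$.

Here a run is *lucky* if it uses the optimal centers, $J\subseteq K^*\subseteq N$, and (when $r>0$) every edge $ab$ of $H$ has $D_{ab}=\lfloor d^{(1)}_{K^*}(c_a,c_b)\rfloor+1$.

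**Lemma 6** *Some run is lucky. If $r>0$, a lucky run has $\rho(K^*)\le\ell$.*

**Proof.** We choose $J$ as in [4, Section 3.1]. For each pair of optimal centers that are more than $2r$ apart in some dimension of $K^*$, put one such dimension in $J$.

Two centers that share a list are within $2r$ in every dimension of $J$, and hence in every dimension of $K^*$. Since $\sigma^*(x)\in L(x)$, it follows that $d_j(x,c_a)\le3r$ for all $a\in L(x)$ and $j\in K^*$. So $K^*\subseteq N$. It also follows that the required values $D_{ab}$ are at most $2n+1$.

The term $1/n$ and each of the at most $\ell-1$ edges of $T$ contribute at most 1 to $\rho(K^*)$. ■

This settles the case $r=0$, so from now on $r=1$. We next define the directions in which the weights will move.

Let $w$ be a positive vector, and let $x\in S$ and $a\in L(x)$ satisfy $d_w(x,c_a)>4\ell$. For $\tau\ge0$, define the truncated distance vector $f^\tau$ by
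$$f^\tau_j=\min\{d_j(x,c_a),\ \tau\rho_j\}.$$
Let $0=\tau_0<\dots<\tau_p=3n$ be the distinct numbers in $\{D_{ab}:b\in L(x)\}\cup\{3n\}$. Then $p\le\ell$. Also $f_j^{3n}=d_j(x,c_a)$, so $f^{\tau_p}\cdot w>4p$.

Let $i$ be the least index with $f^{\tau_i}\cdot w>4i$. Note that $i\ge1$. Put
$$g^a=\frac{f^{\tau_i}-f^{\tau_{i-1}}}{\tau_i},\qquad \delta_a=g^a\cdot w.$$
The choice of $i$ gives
$$\delta_a>\frac4{\tau_i}>\frac1n. \tag{2}$$
Call $b\in L(x)$ *near* $a$ if $D_{ab}\le\tau_{i-1}$, and *far from* $a$ otherwise. In particular, $a$ is near itself. For far $b$ we have $D_{ab}\ge\tau_i$, and we put
$$g^{ab}=f^{D_{ab}}/D_{ab}.$$
The vectors $g^a$ and $g^{ab}$ lie coordinatewise between $0$ and $\rho$.

**Lemma 7** *In a lucky run, let $b=\sigma^*(x)$.*

*(i) If $b$ is near $a$, then $g^a(K^*)\le\delta_a/4$.*

*(ii) If $b$ is far from $a$, then $g^{ab}\cdot w\le\ell\delta_a$ and $g^{ab}(K^*)\ge1-\delta_a/2$.*

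**Proof.** (i) By (1), $d_j(x,c_a)\le d_j(x,c_b)+\tau_{i-1}\rho_j$. Therefore
$$f_j^{\tau_i}-f_j^{\tau_{i-1}}\le\max\{0,\ d_j(x,c_a)-\tau_{i-1}\rho_j\}\le d_j(x,c_b).$$
Summing over $K^*$ and using (2) gives $g^a(K^*)\le1/\tau_i\le\delta_a/4$.

(ii) Each coordinate of $f^\tau/\tau$ is nonincreasing in $\tau$. By the minimality of $i$ and (2),
$$g^{ab}\cdot w\le\frac{f^{\tau_i}\cdot w}{\tau_i}\le\delta_a+\frac{4(i-1)}{\tau_i}\le\ell\delta_a.$$
Next, $d_j(x,c_a)$ and $D_{ab}\rho_j$ are both at least $d_j(c_a,c_b)-d_j(x,c_b)$, by the triangle inequality and (1) respectively. Summing over $K^*$ gives $f^{D_{ab}}(K^*)\ge(D_{ab}-1)-1$. Hence $g^{ab}(K^*)\ge1-2/\tau_i\ge1-\delta_a/2$. ■

For $0\le g\le\rho$ and $\theta>-1$, let $w[g,\theta]$ be the positive vector with coordinates
$$w_j\,(1+\theta g_j/\rho_j).$$
Figure 2 defines a tree whose nodes carry weight vectors. Each child receives a *share*, and the shares of the children of any node sum to at most 1. The *mass* of a node is the product of the shares on its path from the root. Set $\lambda=256\,\ell\lceil\lg 2\ell\rceil$.

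> The root has $w_j=1/n$ for all $j\in N$. At a node $w$, use the first rule that applies.
>
> 1. Suppose $\sum_j\min\{1,2w_j\}<k$. Let $B=\{j\in N:2w_j<1\}$. Create one child $w[\mathbf 1_B/n,\,1]$, with share 1.
> 2. Suppose every $x$ has an index $\sigma(x)\in L(x)$ with $d_w(x,c_{\sigma(x)})\le4\ell$. The node is *terminal*.
> 3. Otherwise choose $x$ with $d_w(x,c_a)>4\ell$ for all $a\in L(x)$, and compute the numbers $\delta_a$.
>    - (a) Suppose $\delta_a>1/(64\ell)$ for all $a\in L(x)$. For each $a\in L(x)$, create the child $w[g^a,-\frac12]$, with share $1/\ell$.
>    - (b) Otherwise fix $a$ with $\delta=\delta_a\le1/(64\ell)$. Create the child $w[g^a,-\frac12]$, with share $1-\ell\delta$. For each $b$ far from $a$, create the child $w[g^{ab},\lfloor1/(\ell\delta)\rfloor]$, with share $\delta$.
>
> Explore all nodes of depth at most $60\ell n^2$ and mass at least $n^{-10\ell\lambda}$.
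>
> Figure 2: The search in the $L_1$ algorithm

In a lucky run, we measure progress by the potential
$$\Psi(w)=\sum_{j\in N}\rho_jw_j-\sum_{j\in K^*}\rho_j(1+\ln w_j).$$
It is nonnegative, because $u\ge1+\ln u$ for $u>0$. At the root, (1) and Lemma 6 give
$$\Psi\le6\ell+\ell\ln n\le10\ell\ln n.$$
By concavity, $\ln(1+\theta u)\ge u\ln(1+\theta)$ for $u\in[0,1]$. Consequently,
$$\Psi(w)-\Psi(w[g,\theta])\ \ge\ \ln(1+\theta)\,g(K^*)-\theta\,(g\cdot w). \tag{3}$$

**Lemma 8** *In a lucky run, every nonterminal node has a child for which the decrease $\Delta$ in potential is at least $1/(6n)$ and the share is at least $e^{-\lambda\Delta}$.*

**Proof.** *Rule 1.* Let $q=|K^*\cap B|$. Then $q\ge k-|N\setminus B|>2w(B)$, so in particular $q\ge1$. By (3),
$$\Delta\ge\frac{q\ln2-w(B)}n\ge\frac{q(\ln2-1/2)}{n}\ge\frac1{6n}.$$
The share is 1.

*Rule 3(a).* Take the child for $a=\sigma^*(x)$. By (3), Lemma 7(i) and (2),
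$$\Delta\ge\frac{\delta_a}2-\frac{\delta_a\ln2}4\ge\frac{\delta_a}4>\frac1{4n}. \tag{4}$$
Since $\delta_a>1/(64\ell)$, we also have $\lambda\Delta\ge\lg2\ell\ge\ln\ell$, as required.

*Rule 3(b), with $\sigma^*(x)$ near $a$.* Take the child $w[g^a,-\frac12]$. Then (4) holds again, and the share satisfies
$$1-\ell\delta\ge e^{-2\ell\delta}\ge e^{-8\ell\Delta}\ge e^{-\lambda\Delta}.$$

*Rule 3(b), with $b=\sigma^*(x)$ far from $a$.* Take the child for $b$. Put $u=\ln(1/(\ell\delta))$, so that $u\ge\ln64>4$. The parameter $\theta=\lfloor1/(\ell\delta)\rfloor$ satisfies $\ln(1+\theta)\ge u$. Lemma 7(ii) gives $\theta\,(g^{ab}\cdot w)\le1$ and $g^{ab}(K^*)\ge1/2$. By (3),
$$\Delta\ge u/2-1\ge u/4>1.$$
The share is $\delta$, and $\ln(1/\delta)=u+\ln\ell\le(4+\ln\ell)\Delta\le\lambda\Delta$. ■

**Lemma 9** *In every run, the search takes time $n^{O(\ell^2\lg2\ell)}$ times a fixed polynomial in the input size. In a lucky run it reaches a terminal node.*

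**Proof.** The masses at any one depth sum to at most 1. So at most $n^{10\ell\lambda}$ nodes are explored at each depth.

Each factor $1+\theta g_j/\rho_j$ is a rational number whose length is polynomial in the input size, independently of $w$. Indeed, $\theta$ is $-1/2$ or an integer at most $n$, and $g_j$ is built from input distances and integers at most $3n$. As the depth is polynomial, all weights, shares and masses have polynomial length and can be computed exactly.

In a lucky run, start at the root and repeatedly move to the child given by Lemma 8. The total decrease in potential is at most $10\ell\ln n$. So the path ends at a terminal node within $60\ell n\ln n$ steps. Every node on it has mass at least $e^{-10\lambda\ell\ln n}=n^{-10\ell\lambda}$, so the whole path is explored. ■

At a terminal node, the vector $y_j=\min\{1,2w_j\}$ satisfies
$$\sum_jy_j\ge k,\qquad d_y(x,c_{\sigma(x)})\le8\ell\quad\text{for all }x. \tag{5}$$
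Moreover, $d_j(x,c_{\sigma(x)})\le3$ for all $j\in N$.

It remains to round $y$. Rounding of this kind is known [7]. To obtain an explicit constant, we include a short proof by pipage rounding [1] with a pessimistic estimator [11].

**Lemma 10** *Let $(A_{xj})$ be a rational matrix with $m$ rows and entries in $[0,1]$. Let $y\in[0,1]^N$ be rational, with $\sum_jy_j\ge k$ and $\sum_jA_{xj}y_j\le\mu$ for all $x$. Given an integer $t\ge1$, one can find in deterministic polynomial time a $k$-set $K\subseteq N$ with*
$$\sum_{j\in K}A_{xj}\le\frac{\ln m+t\mu}{\ln(1+t)}\quad\text{for all }x.$$

**Proof.** Scale $y$ down so that its sum is $k$. Let
$$P(y)=\sum_x\prod_j(1+tA_{xj}y_j).$$
Initially $P(y)\le me^{t\mu}$.

If $y$ is not integral, it has two fractional coordinates. Along the line that raises one and lowers the other by the same amount, $P$ is a quadratic with nonpositive leading coefficient. So we can move to one end of the feasible segment without increasing $P$. This preserves the sum and makes another coordinate integral.

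After at most $n$ steps, $y$ is the indicator of a $k$-set $K$. Since $1+tu\ge(1+t)^u$ for $u\in[0,1]$, every row satisfies $(1+t)^{\sum_{j\in K}A_{xj}}\le me^{t\mu}$. ■

Apply Lemma 10 to (5) with $A_{xj}=d_j(x,c_{\sigma(x)})/3$ and $\mu=8\ell/3$. Any terminal node, in any run, yields $k$ dimensions and radius at most
$$\frac{3\ln m+8\ell t}{\ln(1+t)}\cdot r.$$
Choose $t=\Theta(\ln m/\ln\ln m)$. There are $m^\ell n^{O(\ell^2)}$ runs, so Lemmas 6 and 9 give our result.

**Theorem 11** *For every constant $\ell$, the $L_1$ hidden cluster problem has a deterministic*
$$\Big((3+o(1))\frac{\ln m}{\ln\ln m},\ 1\Big)\text{-approximation algorithm.}$$
*Its running time is $m^\ell n^{O(\ell^2\lg2\ell)}$ times a fixed polynomial in the input size.*

**Remark.** Suppose no single dimension contains a distance larger than $r/\ln m$. We may then normalize the matrix in Lemma 10 by this bound and take $t=1$, which gives an $(O(\ell),1)$-approximation. This applies, for example, to Boolean data with $r\ge\ln m$.

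## 4 Hardness of hidden cluster problems

### 4.1 $L_\infty$ with four or more centers

The reduction in [4] gives a factor of $3-\epsilon$ when the centers are prescribed, but only $2-\epsilon$ when the algorithm chooses them. We make this freedom useless by building one gadget for each member of a largest antichain, so that some gadget receives no center.

We use Zuckerman's theorem [14]: for every $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number $\alpha(G)\ge n^{1-\eta}$ from those with $\alpha(G)\le n^\eta$. The use of cliques as constraints, together with a Ramsey bound, follows [5, 4].

**Theorem 12** *For all constants $\ell\ge4$ and $\epsilon>0$, it is NP-hard to obtain a $(3-\epsilon,n^{1-\epsilon})$-approximation for the $L_\infty$ hidden cluster problem. This holds even if the algorithm may use $W(\ell)-1\ge\ell$ centers.*

**Proof.** Let $h=\lfloor\ell/2\rfloor\ge2$ and $r=1$. Given a graph $G=(V,E)$, create one dimension for each vertex. The points are:

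- $c_1,\dots,c_\ell$;
- a point $x_{A,\phi}$ for each $h$-set $A\subseteq[\ell]$ and each injection $\phi:A\to V$ whose image is a clique.

There are polynomially many points.

To define dimension $v$, form a bipartite graph with the points $c_a$ on one side and the points $x_{A,\phi}$ on the other. If $v=\phi(a)$, join $x_{A,\phi}$ to $c_a$ alone. If $v\notin\phi(A)$, join it to every $c_a$ with $a\in A$. Let $d_v$ be the shortest path distance in this graph, truncated at 3. This is a metric.

An independent set $K$ of $G$ meets each clique $\phi(A)$ at most once. So each $x_{A,\phi}$ is adjacent to one fixed $c_a$ in all dimensions of $K$. Hence $k\ge\alpha(G)$.

Conversely, consider a solution with dimensions $K$, radius less than 3, and fewer than $W(\ell)$ centers. There is an $h$-set $A$ such that no point $x_{A,\phi}$ is a center. Suppose $K$ contains an $h$-clique. Write it as $\phi(A)$, and let $z$ be the center serving $x=x_{A,\phi}$. There are two cases.

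- If $z=c_b$, choose $a\in A\setminus\{b\}$. In dimension $\phi(a)$, the points $x$ and $z$ are nonadjacent and on opposite sides. Their distance is 3.
- If $z=x_{B,\psi}$, then $B\ne A$, and we choose $a\in A\setminus B$. In dimension $\phi(a)$, the only neighbor of $x$ is $c_a$, which is not adjacent to $z$. Their distance is again 3.

Both cases contradict the bound on the radius, so $K$ contains no $h$-clique. The Erdős–Szekeres bound on Ramsey numbers now gives
$$|K|<\binom{\alpha(G)+h-1}{h-1}\le(\alpha(G)+1)^{h-1}.$$

Take $\eta=\epsilon/(2h)$. If $\alpha(G)\ge n^{1-\eta}$, the approximation algorithm returns at least $n^{\epsilon-\eta}=n^{(2h-1)\eta}$ dimensions. If $\alpha(G)\le n^\eta$, it returns at most $(2n^\eta)^{h-1}$. For large $n$ this distinguishes the two cases. ■

Thus the $(3,1)$-approximation of [4] is optimal for every $\ell\ge4$, and the number of centers in Theorem 4 cannot be reduced.

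### 4.2 $L_1$ with any fixed number of centers

We finish by showing that the ratio in Theorem 11 has the right order. As in [8], the points will represent tuples of mutually inconsistent labels. Bounded degree keeps the number of tuples small.

We use the standard hardness of Label Cover, which follows from the PCP theorem and parallel repetition [12] (see [13, Theorem 2.7]). Given $t\ge1$ and a 3SAT formula of size $s$, one can construct in time $s^{O(t)}$ a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. The degrees and alphabet sizes are $2^{O(t)}$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $2^{-t}$ fraction of the edges.

**Theorem 13** *There is a constant $\gamma>0$ such that, for all constants $\ell,\beta\ge1$, the $L_1$ hidden cluster problem has no polynomial time $(\gamma\lg m/\lg\lg m,\ \beta)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\lg\lg s)})$.*

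**Proof.** Put $c=\lceil\lg s\rceil$, $t=\lceil4\lg c\rceil$ and $r=1$. The dimensions are the pairs $(u,a)\in U\times\Sigma_U$. Two distinct pairs $(u,a)$ and $(u',a')$ *conflict* if $u=u'$, or if $\pi_{uv}(a)\ne\pi_{u'v}(a')$ for some common neighbor $v$. The conflict graph has $s^{O(\lg c)}$ vertices and maximum degree $c^{O(1)}$.

Every dimension is the real line. The points are the indicator vectors of the cliques of size at most $c$ in the conflict graph, including the origin, and the $\ell-1$ vectors $(ic,\dots,ic)$ for $2\le i\le\ell$. Both $m$ and the construction time are at most $2^{O(c\lg c)}=s^{O(\lg\lg s)}$. In particular, $\lg m/\lg\lg m=O(c)$.

If the formula is satisfiable, a satisfying labeling gives $|U|$ dimensions with no conflicts. On these dimensions, every indicator vector is within distance 1 of the origin. Taking the origin and the $\ell-1$ extra points as centers shows that $k\ge|U|$.

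Suppose the formula is unsatisfiable, and let $K$ be a set of at least $|U|/c$ dimensions. We claim that $K$ contains a $c$-clique. If not, each $u$ occurs in fewer than $c$ pairs of $K$, so at least $|U|/c^2$ vertices occur. Give each of them one of its labels from $K$. At each $v\in V$, the labeled neighbors project to fewer than $c$ distinct values, and we give $v$ the most frequent one. By regularity, this satisfies at least a $c^{-3}>2^{-t}$ fraction of the edges, a contradiction.

The vector of this clique, the origin, and the extra points are $\ell+1$ points at pairwise distance at least $c$ on $K$. Two of them share a center, so the radius is at least $c/2$. For small enough $\gamma$ and large $s$, the assumed algorithm therefore decides satisfiability. ■

## 5 Further work

Three questions remain open.

(i) **Real features.** The metrics in Theorem 12 are not line metrics. For real features and $\ell\ge4$, what is the least $\beta$ that admits a $(2,\beta)$-approximation? Theorem 5 gives $\beta\le\ell!$.

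(ii) **Derandomization.** The only randomness in our algorithms is in Lemma 1. Can a polynomial-size sample space for it be constructed deterministically?

(iii) **Large radius.** When $r$ is much larger than $\lg m$ times the largest distance in any one dimension, does the $L_1$ problem have a polynomial time $(1+\epsilon,1)$-approximation?

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8:307–328, 2004.

[2] S. Bandyapadhyay, F. V. Fomin, P. A. Golovach, and K. Simonov. Parameterized complexity of feature selection for categorical data clustering. *Proc. MFCS*, 2021.

[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *Proc. COLT*, 2009.

[4] M. Charikar, V. Guruswami, R. Kumar, S. Rajagopalan, and A. Sahai. Combinatorial feature selection problems. *Proc. 41st FOCS*, 2000.

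[5] C. Chekuri and S. Khanna. On multidimensional packing problems. *Proc. 10th SODA*, pp. 185–194, 1999.

[6] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. *Proc. 39th STOC*, 2007.

[7] B. Doerr. Improved approximation algorithms for the Min-Max Selecting Items problem. *Inf. Process. Lett.*, 113:747–749, 2013.

[8] A. Kasperski, A. Kurpisz, and P. Zieliński. Approximability of the robust representatives selection problem. *Oper. Res. Lett.*, 2015. arXiv:1405.5381.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[10] D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory*, 1:299, 1966.

[11] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.*, 37:130–143, 1988.

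[12] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.

[13] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. *Proc. 62nd FOCS*, 2021. arXiv:2101.02854.

[14] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
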